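# Oracle Complexity of Quasi M-convex Function Minimization under the Weak Exchange Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

A semistrictly quasi M-convex function in $n$ variables can be minimized in time polynomial in $n$ and $\log L$, given a feasible point and a box of width $L$ containing the effective domain. Its exchange axiom has a weak form, under which a local minimum is still global. We show that under the weak form every randomized algorithm needs $(c\log L/(n\log n))^{n-1}$ function evaluations whenever $\log L\ge Cn^3\log n$, where $c$ and $C$ are positive absolute constants. This holds on a known M-convex domain. On any M-convex domain of width at most $L$, coordinatewise bisection from a feasible point uses $O((\log L+2)^{n-1})$ evaluations. For such domains the complexity is therefore $\Theta((\log L)^{n-1})$ for every fixed $n$. The same bounds hold for functions on an $(n-1)$-dimensional grid with exactly one local minimum in each subbox.

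## 1 Introduction

M-convex functions [10, 11] form one of the basic classes of discrete convex analysis, and their minimization includes convex resource allocation over a base polyhedron [4]. Murota and Shioura [12] introduced quasi M-convex functions, which are defined through the order of the function values alone. Conditions of this kind are also used for utility functions in economics [5]. This paper asks how much of the exchange axiom efficient minimization requires.

Put $V=\{1,\dots,n\}$ with $n\ge2$. We write $\chi_v$ for the $v$th unit vector, $x(S)$ for $\sum_{v\in S}x(v)$, and $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$ for the sets on which $x$ is positive and negative. The norm $\|\cdot\|$ is the maximum norm, and logarithms have base 2. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\mathrm{dom}\,f$ be the set where $f$ is finite. Its *width* is the largest value of $\|x-y\|$ on this set, and $L\ge1$ denotes an upper bound on the width.

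For $x,y\in\mathrm{dom}\,f$, $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$, put
$$\delta_x=f(x-\chi_u+\chi_v)-f(x),\qquad \delta_y=f(y+\chi_u-\chi_v)-f(y).$$
The function is *M-convex* if, for all $x,y,u$, some $v$ gives $\delta_x+\delta_y\le0$. The ordinal conditions of [12] keep only the consequence
$$\delta_x<0,\quad\text{or}\quad\delta_y<0,\quad\text{or}\quad\delta_x=\delta_y=0.\tag{1}$$
We use three of them.

**(SSQM$^{\neq}$)** $\forall x,y\in\mathrm{dom}\,f$ with $f(x)\ne f(y)$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: (1) holds.

**(SSQM$^{\neq}_{\rm w}$)** $\forall x,y\in\mathrm{dom}\,f$ with $f(x)\ne f(y)$, $\exists u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: (1) holds.

**(SSQM$_{\rm w}$)** The preceding condition, required for all distinct $x,y\in\mathrm{dom}\,f$.

Shioura [14] gave the first polynomial algorithm for M-convex function minimization. Tamura's coordinatewise domain scaling algorithm [16] uses $O(n^3\log(L/n))$ evaluations. It also applies under (SSQM$^{\neq}$), provided that the minimizers form an M-convex set and that a feasible point and a bounding box are given. See [15] for other scaling algorithms and [13] for the M$^\natural$ variant.

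The weak conditions look almost as good. For M-convexity itself, replacing $\forall u$ by $\exists u$ does not change the class [10, 11]. Under (SSQM$^{\neq}_{\rm w}$), every point has an improving exchange toward every better point [12]. To our knowledge, however, the complexity of minimization under the weak conditions has not been determined.

We determine it, up to a constant factor, for every fixed $n$ and bounded M-convex domains with a given feasible point. Coordinatewise bisection uses $O((\log L+2)^{n-1})$ evaluations under (SSQM$^{\neq}_{\rm w}$). Our main result is that, for $\log L\ge Cn^3\log n$, every randomized algorithm needs
$$\left(\frac{c\log L}{n\log n}\right)^{n-1}$$
evaluations, even under (SSQM$_{\rm w}$). In particular, $2^{\Omega(n\log n)}$ evaluations are needed for some $L$ with $\log L=O(n^3\log n)$. The hard functions meet all the other hypotheses of [16, Theorem 4.5]. Thus changing one quantifier in that theorem turns a polynomial problem into an exponential one.

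The closest lower bounds concern two other problems. Functions on a cube with one local minimum in each face give a special case of our problem, through $x\mapsto(x,\mathbf 1-x)$. They induce acyclic unique sink orientations, for which a superpolynomial query lower bound was recently proved [17]. Cubes cannot give an exponential bound, since they admit an $e^{O(\sqrt n)}$ randomized algorithm [6], and they do not address the dependence on $L$. For Tarski fixed points, nested bisection [1] is optimal in dimension two [2] but not in dimension three [3]; see [9] for lower bounds in higher dimensions.

The construction in [2] hides a point on a hidden monotone path. We extend that idea to a chain of hidden surfaces, one of each dimension. We transfer the chain to the lattice by minimizing over translates of a permutohedron. This step is in the spirit of Lawrence's study of the orthants met by a convex set [8].

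Section 2 collects preliminary facts, and Section 3 gives the upper bound. Section 4 constructs functions satisfying (SSQM$_{\rm w}$). Section 5 proves the lower bound, and Section 6 extends both bounds to grids.

## 2 Properties of Weak Exchange and M-convex Sets

We begin with the descent property mentioned above.

**Lemma 2.1 ([12])** *Suppose that $f$ satisfies* (SSQM$^{\neq}_{\rm w}$)*. If $x,y\in\mathrm{dom}\,f$ and $f(y)<f(x)$, then $f(x-\chi_u+\chi_v)<f(x)$ for some $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$.*

*Proof.* Take $u,v$ satisfying (1). If $\delta_x\ge0$, then $\delta_y\le0$. Replace $y$ by $y+\chi_u-\chi_v$ and use induction on the $\ell_1$-distance from $x$. ∎

A nonempty set $B\subseteq\mathbf Z^V$ is *M-convex* if the function equal to $0$ on $B$ and $+\infty$ elsewhere is M-convex. The bounded M-convex sets are exactly the sets
$$\{x\in\mathbf Z^V\mid x(V)=\rho(V),\ x(S)\le\rho(S)\ (S\subseteq V)\}$$
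with $\rho$ integer-valued and submodular and $\rho(\emptyset)=0$ [4, 11]. The next lemma describes the procedure behind [16, Lemma 3.1].

**Lemma 2.2 ([16])** *Let $B$ be an M-convex set of width at most $L$, $x\in B$ and $v\in V$. Starting at $x$, move as far as possible in $B$ along $\chi_v-\chi_u$, for each $u\ne v$ in turn. All integer points of this path lie in $B$, and its end maximizes the $v$th coordinate over $B$. The path can be found with $O(n\log(L+1))$ membership tests. The opposite directions minimize that coordinate.*

We also need the permutohedron
$$P=\Big\{\sum_{u<v}t_{uv}(\chi_u-\chi_v)\ \Big|\ 0\le t_{uv}\le1\Big\}.$$
The following rounding argument is the one used in capacity scaling for submodular flows [7].

**Lemma 2.3** *For every $s\in\mathbf R^V$ with $s(V)=0$, the set $(s-P)\cap\mathbf Z^V$ is M-convex. In particular, it is nonempty.*

*Proof.* The polytope $P$ is the base polyhedron of the cut function $\rho(S)=|\{(u,v)\mid u<v,\ u\in S,\ v\notin S\}|$. Put $\rho'(S)=\lfloor\rho(S)-s(S)\rfloor$. For incomparable $S,T$ we have
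$$\rho(S)+\rho(T)-\rho(S\cup T)-\rho(S\cap T)=|S\setminus T|\,|T\setminus S|\ge1.$$
The same expression for $\rho'$ is therefore an integer greater than $-1$. Hence $\rho'$ is submodular, with $\rho'(\emptyset)=\rho'(V)=0$. It defines $(P-s)\cap\mathbf Z^V$, and the negative of an M-convex set is M-convex. ∎

## 3 Coordinatewise Bisection

In this section $f$ satisfies (SSQM$^{\neq}_{\rm w}$) and $\mathrm{dom}\,f$ is an M-convex set of width at most $L$. For $x\in\mathrm{dom}\,f$ and $U\subseteq V$, let $D(x,U)$ consist of the points of $\mathrm{dom}\,f$ that agree with $x$ outside $U$. This set is M-convex. We apply the standard nested bisection scheme.

**algorithm** BISECT$(x,U)$
**input:** $x\in\mathrm{dom}\,f$, nonempty $U\subseteq V$ ;
**output:** a minimizer of $f$ over $D(x,U)$ ;

ℓ1: **if** $|U|=1$ **then return** $x$ ;
ℓ2: take $v\in U$, and compute the range $[a,b]$ of the $v$th coordinate on $D(x,U)$ ;
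ℓ3: **repeat** {
ℓ4: $\quad t:=\lfloor(a+b)/2\rfloor$, and take $y\in D(x,U)$ with $y(v)=t$ ;
ℓ5: $\quad y:=$ BISECT$(y,U\setminus\{v\})$ ;
ℓ6: $\quad$ **if** $f(y+\chi_v-\chi_u)<f(y)$ for some $u\in U$ **then** $a:=t+1$ ;
ℓ7: $\quad$ **else if** $f(y-\chi_v+\chi_u)<f(y)$ for some $u\in U$ **then** $b:=t-1$ ;
ℓ8: $\quad$ **else return** $y$ } .

**Lemma 3.1** BISECT *is correct, and each call runs its loop at most $\log L+2$ times.*

*Proof.* Use induction on $|U|$. Let $\mu(t)$ be the minimum of $f$ over the points of $D(x,U)$ with $v$th coordinate $t$, or $+\infty$ if there are none. Initially,
$$a\le b,\qquad \mu(a-1)>\mu(a),\qquad \mu(b)<\mu(b+1).$$
After ℓ5 we have $f(y)=\mu(t)$. Line ℓ6 applies only if $\mu(t+1)<\mu(t)$, which excludes $t=b$. It therefore preserves the three conditions, and so does ℓ7. Each update at least halves the number of integers in $[a,b]$, which gives the iteration bound. At ℓ8 no exchange within $U$ improves $y$, so $y$ is optimal by Lemma 2.1. ∎

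**Theorem 3.2** *Suppose that $f$ satisfies* (SSQM$^{\neq}_{\rm w}$)*, that $\mathrm{dom}\,f$ is an M-convex set of width at most $L$, and that $x^0\in\mathrm{dom}\,f$ is given. Then* BISECT$(x^0,V)$ *finds a minimizer with $O((\log L+2)^{n-1})$ evaluations, where the implied constant is absolute.*

*Proof.* Put $\lambda=\log L+2\ge2$, and let $T_k$ be the worst-case cost for $|U|=k$. By Lemma 2.2, line ℓ2 costs $O(k\lambda)$, and its two paths supply all the points needed at ℓ4. Thus $T_1=0$ and $T_k\le\lambda(T_{k-1}+O(k))$. This gives $T_n=O(\lambda^{n-1}\sum_{k\ge2}k\lambda^{2-k})=O(\lambda^{n-1})$. ∎

## 4 Construction of Functions with Weak Exchange

Here we turn a chain of nearly flat surfaces into a function satisfying (SSQM$_{\rm w}$). Put
$$d=n-1,\qquad \Lambda=\{x\in\mathbf Z^V\mid x(V)=0\},\qquad K=n^{2n},\qquad \kappa=(nK)^n.$$
The vectors $\chi_u-\chi_v$ with $u\ne v$ are called *roots*. We first choose coordinates in general position with respect to them.

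**Lemma 4.1** *There is a $d\times n$ matrix $A$ with entries in $\{0,\dots,K\}$ such that, for $1\le k\le d$ and every $x$ in the span of $k$ linearly independent roots,*
$$\max\{\|x\|,\|Ax\|\}\le\kappa\max_{i\le k}|(Ax)_i|.$$

*Proof.* For independent roots $\sigma_1,\dots,\sigma_k$, the determinant of $((A\sigma_j)_i)_{i,j\le k}$ is a nonzero polynomial of degree $k$ in the entries of $A$. Up to sign and order, there are at most $n^{2d}$ such families. The product of these polynomials has degree less than $K$, so it is nonzero at some $A$ with entries in $\{0,\dots,K\}$.

Each determinant is now a nonzero integer, and $\|A\sigma_j\|\le K$. For $x=\sum_jt_j\sigma_j$, Cramer's rule gives
$$\sum_j|t_j|\le k\cdot k!\,K^{k-1}\max_{i\le k}|(Ax)_i|.$$
Both bounds follow. ∎

Fix such an $A$. It maps the hyperplane $x(V)=0$ bijectively onto $\mathbf R^d$. We call the image of a root a *direction*, and a linear subspace spanned by directions a *flat*. For $p\in\mathbf R^d$, write $p_{>k}=(p_{k+1},\dots,p_d)$ and $p_{\ge k}=(p_k,\dots,p_d)$. The empty vector has norm zero.

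Continuous functions $G_1,\dots,G_d:\mathbf R^d\to\mathbf R$ form an *admissible system* if, for every $k$ and every real $c$,
$$G_k(p)=c\iff p_k=\gamma_k(c,p_{>k}),$$
where $\gamma_k(c,\cdot)$ is Lipschitz with constant $1/(2\kappa)$. Given such a system, define
$$X_0=\mathbf R^d,\qquad X_k=\{p\mid G_1(p)=\dots=G_k(p)=0\}.$$

**Lemma 4.2** *Let $W$ be a flat of dimension $k$.*

(a) *For $q\in\mathbf R^d$ and $c\in\mathbf R^k$, exactly one $p\in q+W$ satisfies $G_i(p)=c_i$ for all $i\le k$. This point depends continuously on $q$. For $c=0$ we denote it by $\pi_W(q)$.*

(b) *Let $k<d$, and let $r\notin W$ be a direction. Then $g_W=G_{k+1}\circ\pi_W$ is either strictly increasing along $r$ on all lines parallel to $r$, or strictly decreasing along $r$ on all of them.*

*Proof.* (a) By Lemma 4.1, the projection of $W$ to the first $k$ coordinates has an inverse $\iota$ of norm at most $\kappa$. With $p=q+\iota(s)$, the equations become
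$$s_i=\gamma_i\big(c_i,(q+\iota(s))_{>i}\big)-q_i\qquad(i\le k).$$
The right side is a contraction in $s$ with constant $1/2$, and it is Lipschitz in $q$. The contraction principle applies.

(b) Suppose that $g_W(q+tr)=g_W(q+t'r)$. Uniqueness in (a), for the flat $W+\mathbf Rr$, gives $\pi_W(q+tr)=\pi_W(q+t'r)$. Thus $(t-t')r\in W$, and $t=t'$. So $g_W$ is continuous and injective on each line parallel to $r$, and hence strictly monotone there. The continuous function $g_W(q+r)-g_W(q)$ never vanishes, so its sign does not depend on $q$. ∎

By (a), $X_d$ consists of a single point $p^*$. Define $\varphi(p^*)=0$ and
$$\varphi(p)=d-k-1+\frac{|G_{k+1}(p)|}{1+|G_{k+1}(p)|}\qquad(p\in X_k\setminus X_{k+1},\ 0\le k<d).$$
Thus $\varphi(p)$ depends only on the position and size of the first nonzero term of $G_1(p),\dots,G_d(p)$. It attains its minimum on every nonempty compact set: take the largest $k$ for which the set meets $X_k$, and, if $k<d$, minimize $|G_{k+1}|$ on the intersection.

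Call $\theta\in\mathbf R^d$ *generic* if
$$X_{k+1}\cap(\theta+\mathbf Z^d+W)=\emptyset\quad\text{for every flat $W$ of dimension }k<d.\tag{2}$$
Let $E$ be the edge set of a connected graph on $V$. The complete graph is the main case, and a star is used in Section 6. For $e=\{u,v\}\in E$ with $u<v$, put $r_e=A(\chi_u-\chi_v)$. Given a generic $\theta$, define, for $x\in\Lambda$,
$$Z(x)=Ax+\theta+\Big\{\sum_{e\in E}t_er_e\ \Big|\ 0\le t_e\le1\Big\},\qquad f(x)=\min_{p\in Z(x)}\varphi(p).\tag{3}$$
Outside $\Lambda$ we put $f=+\infty$.

**Lemma 4.3** *Let $x,y\in\Lambda$ satisfy $f(y)\le f(x)$, and let $p\in Z(x)$ attain $f(x)$. Write $y-x=\sigma_1+\dots+\sigma_l$, where each $\sigma_j$ is a root $\pm(\chi_u-\chi_v)$ with $\{u,v\}\in E$. Then at least one of the following holds.*

(a) *$f(x+\sigma_j)<f(x)$ for some $j$.*

(b) *$f(y)=f(x)$ and $p\in Z(y)$.*

*Proof.* Let $k$ be the largest index with $p\in X_k$. Among the representations of $p$ in (3), choose one for which $E_0=\{e\mid0<t_e<1\}$ is largest. Let $W$ be the span of the $r_e$ with $e\in E_0$. For $e\notin E_0$ we have $r_e\notin W$. Otherwise we could move $t_e$ slightly into $(0,1)$ and compensate on $E_0$.

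CLAIM A: $\dim W=k$.

[Proof of Claim A] Since $p\in\theta+\mathbf Z^d+W$, condition (2) gives $\dim W\ge k$. Suppose that $\dim W>k$. Choose a $k$-dimensional flat $W'\subset W$ and a direction $r\in W\setminus W'$. The curve $t\mapsto\pi_{W'}(p+tr)$ lies in $X_k\cap(p+W)$ and passes through $p$ at $t=0$. It therefore lies in $Z(x)$ for small $|t|$. By Lemma 4.2(b), $G_{k+1}$ is strictly monotone on it. As $G_{k+1}(p)\ne0$, this contradicts the minimality of $\varphi(p)$.

If $k=d$, then $f(y)=f(x)=0$ and $p=p^*\in Z(y)$, so (b) holds. Assume from now on that $k<d$. Choose the sign in $g=\pm g_W$ so that $g(p)>0$. For $e\notin E_0$, define the inward direction $s_e$ to be $r_e$ if $t_e=0$, and $-r_e$ if $t_e=1$.

CLAIM B: For $e\notin E_0$, the function $g$ is strictly increasing along $s_e$. Moreover, the root $\sigma$ with $A\sigma=-s_e$ satisfies $f(x+\sigma)<f(x)$.

[Proof of Claim B] We have $\pi_W(p+ts_e)=p+ts_e+w(t)$, where $w(t)\in W$ tends to zero with $t$. A small $w(t)$ can be absorbed in the coefficients on $E_0$. Hence this point of $X_k$ lies in $Z(x)$ for small $t>0$, and in $Z(x)-s_e=Z(x+\sigma)$ for small $t<0$. By the minimality of $\varphi(p)$, the first fact excludes the decreasing case of Lemma 4.2(b). The second fact then gives a point of $Z(x+\sigma)\cap X_k$ at which $0<g<g(p)$.

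Suppose that (a) fails. By Claim B, every $A\sigma_j$ lies in the cone
$$\Gamma=W+\Big\{\sum_{e\notin E_0}\beta_es_e\ \Big|\ \beta_e\ge0\Big\}.$$
Also $Z(x)\subseteq p+\Gamma$, and hence $Z(y)\subseteq p+\Gamma$. Let $q\in Z(y)$ attain $f(y)$, and write $q-p=w+\sum\beta_es_e$ accordingly. Since $\varphi(q)\le\varphi(p)$, we have $q\in X_k$ and $|g(q)|\le g(p)$. But $g$ is invariant under translation by $W$ and strictly increasing along each $s_e$. So all $\beta_e$ vanish, and $q\in X_k\cap(p+W)$. Lemma 4.2(a) gives $q=p$, which proves (b). ∎

**Theorem 4.4** *Let $G_1,\dots,G_d$ be admissible, $\theta$ generic, and $E$ the complete graph. Then the function $f$ of* (3) *satisfies* (SSQM$_{\rm w}$)*, as does its restriction to any box meeting $\Lambda$. The minimum of $f$ is $0$, and its minimizers form an M-convex set.*

*Proof.* For $p\in\mathbf R^d$, put $B(p)=\{x\in\Lambda\mid p\in Z(x)\}$. This set is $(s-P)\cap\mathbf Z^V$, where $s(V)=0$ and $As=p-\theta$. It is nonempty and M-convex by Lemma 2.3. In particular, $\min f=0$ and $\arg\min f=B(p^*)$.

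Take distinct $x,y\in\Lambda$. By symmetry assume that $f(y)\le f(x)$. Write $y-x$ as a sum of roots $\chi_v-\chi_u$ with $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$, and apply Lemma 4.3. In case (a), some such pair has $\delta_x<0$. In case (b), both $x$ and $y$ lie in $B(p)$, so some pair keeps both exchanged points in $B(p)$. Since $f\le\varphi(p)=f(x)=f(y)$ on $B(p)$, this pair has $\delta_x,\delta_y\le0$. In both cases (1) holds. The exchanged points lie in every box containing $x$ and $y$. ∎

## 5 Lower Bound

We now choose the admissible system at random. The value of $\varphi$ says nothing about $G_{k+1}$ except on $X_k$. We arrange that locating $X_k$ at a new place takes a search through $m$ random digits, and that successive digits of level $k+1$ must usually be read at new places. The costs of the $d$ levels then multiply.

Fix an integer $m\ge8$, and put $Q=m^d$ and $\tau_1=n^2K$. For $1\le k\le d$ and $0\le j\le m$, define
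$$w_{k,j}=4(8n)^{m-j}\tau_k,\qquad \Delta_k=2n\kappa\,w_{k,0},\qquad \tau_{k+1}=8Q\Delta_k.$$
Since $\log\kappa=O(n^2\log n)$ and $d\log m\le d\log d+m$, there is an absolute constant $C_0$ with
$$\log\tau_{d+1}\le C_0(n^3+nm)\log n.\tag{4}$$

The *nodes* of level $k$ are the points of $\Delta_k\mathbf Z^{d-k}$; level $d$ has a single node. For each node $z$ and each $1\le j\le m$, choose a *digit* $\omega(k,j,z)$ independently and uniformly from $\{0,\dots,8n-2\}$.

Let $\xi_{k,j}:\mathbf R^{d-k}\to\mathbf R$ be the piecewise linear interpolation of these digits on the standard (Freudenthal) triangulation. The vertices of a simplex in this triangulation form a path with one step of length $\Delta_k$ in each coordinate. Put
$$h_{k,0}=0,\qquad h_{k,j}=h_{k,j-1}+w_{k,j}\,\xi_{k,j}.$$
As $w_{k,j-1}=8n\,w_{k,j}$, we have
$$h_{k,j-1}-w_{k,j-1}<h_{k,j}-w_{k,j}<h_{k,j}+w_{k,j}<h_{k,j-1}+w_{k,j-1}.\tag{5}$$
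Thus $h_{k,j}$ interpolates integers in $[0,w_{k,0}]$. On each simplex, its partial derivatives are differences of two such integers divided by $\Delta_k$. Its Lipschitz constant is therefore at most $d\,w_{k,0}/\Delta_k\le1/(2\kappa)$.

Define
$$\gamma_k(0,\cdot)=h_{k,m},\qquad \gamma_k(\pm(m+1-j),\cdot)=h_{k,j}\pm w_{k,j}\quad(0\le j\le m).$$
Interpolate linearly in $c$ between consecutive integers, and put $\gamma_k(c,\cdot)=c\,w_{k,0}/(m+1)$ for $|c|\ge m+1$. By (5), $\gamma_k$ is an increasing bijection of $\mathbf R$ in its first argument. Let $G_k(p)$ be the number $c$ with $p_k=\gamma_k(c,p_{>k})$. The sets $\{G_k<c\}$ and $\{G_k>c\}$ are open, so $G_k$ is continuous. We have obtained an admissible system with the following two properties.

**(c1)** $G_k(p)$ is determined by $p_k$ and the values of $h_{k,0},\dots,h_{k,m}$ at $p_{>k}$.

**(c2)** If $|p_k-h_{k,j}(p_{>k})|\ge w_{k,j}$, then $G_k(p)\ne0$, and $G_k(p)$ is determined by $p_k$ and the values of $h_{k,0},\dots,h_{k,j}$ at $p_{>k}$.

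A single shift $\theta$ works for all these systems.

**Lemma 5.1** *Let $R=(n^2K\Delta_d)^n$. Then $\theta=(R^{-1},\dots,R^{-d})$ is generic for every choice of the digits.*

*Proof.* Suppose that $p\in X_{k+1}\cap(\theta+\mathbf Z^d+W)$, where $W$ is a flat of dimension $k<d$. For $i\le k+1$, multiply the equation $p_i=h_{i,m}(p_{>i})$ by $\Delta_i$, using the affine formula on a simplex containing $p_{>i}$. We obtain $b^i\cdot p\in\mathbf Z$ for an integer vector $b^i$ with $\|b^i\|\le\Delta_d$. The first nonzero entry of $b^i$ is in position $i$, so these vectors are independent.

Their inner products with $k$ directions spanning $W$ form a $k\times(k+1)$ integer matrix, with entries of absolute value at most $nK\Delta_d$. By Cramer's rule, its kernel contains a nonzero integer vector of norm at most $k!(nK\Delta_d)^k$. The corresponding combination $b$ of the $b^i$ is nonzero and orthogonal to $W$, and $\|b\|<R$.

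It follows that $b\cdot\theta\in\mathbf Z$. But then the last nonzero entry of $b$ is divisible by $R$, a contradiction. ∎

Let $f_\omega$ be the function (3) for this $\theta$ and a fixed connected graph $E$. Note that
$$\|p-Ax\|\le\tau_1\qquad(p\in Z(x)).\tag{6}$$

To analyze an algorithm, we reveal digits only as they are needed. Whenever the algorithm evaluates $f_\omega$ at $x\in\Lambda$, we run PROBE$(1,Ax)$. The procedure keeps an initially empty list of *registered* points for each level $1,\dots,d+1$.

**function** PROBE$(k,q)$

ℓ1: **if** some $q'$ registered at level $k$ has $\|(q-q')_{\ge k}\|\le\tau_k$ **then return** ;
ℓ2: register $q$ at level $k$ ; **if** $k=d+1$ **then return** ;
ℓ3: **for** $j:=1$ **to** $m$ **do** {
ℓ4: $\quad$ **if** $|q_k-h_{k,j-1}(q_{>k})|>2w_{k,j-1}$ **then return** ;
ℓ5: $\quad$ reveal $\omega(k,j,z)$ for all nodes $z$ with $\|z-q_{>k}\|\le2\Delta_k$ } ;
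ℓ6: PROBE$(k+1,q)$ .

The test at ℓ4 uses only digits that have already been revealed.

**Lemma 5.2** *Suppose that* PROBE$(k,q)$ *has been executed and that $\|(p-q)_{\ge k}\|\le\tau_k$. Then the revealed digits determine $G_k(p),\dots,G_d(p)$ up to and including the first nonzero term. If all these terms vanish, then they are all determined, and a point is registered at level $d+1$.*

*Proof.* We use downward induction on $k$; the case $k=d+1$ is immediate. For $k\le d$, some $q'$ registered at level $k$ has $\|(p-q')_{\ge k}\|\le2\tau_k$. Consider the call that registered $q'$. The nodes used for interpolation at $p_{>k}$ are within $\Delta_k+2\tau_k\le2\Delta_k$ of $q'_{>k}$. Hence its first $j$ executions of ℓ5 determine $h_{k,0},\dots,h_{k,j}$ at $p_{>k}$.

If that call returned at ℓ4 with index $j$, then
$$|p_k-h_{k,j-1}(p_{>k})|>2w_{k,j-1}-4\tau_k\ge w_{k,j-1}.$$
By (c2), $G_k(p)$ is nonzero and determined. Otherwise $G_k(p)$ is determined by (c1), and PROBE$(k+1,q')$ has been executed. Since $2\tau_k\le\tau_{k+1}$, the induction hypothesis applies. ∎

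**Lemma 5.3** *A deterministic algorithm that makes at most $T$ evaluations of $f_\omega$ outputs a point of value $0$ with probability at most $(T+1)(2/m)^d$.*

*Proof.* Count the output as one further evaluation. We may assume that $T+1\le Q$, since otherwise the bound exceeds one.

By (6) and Lemma 5.2, the digits revealed after PROBE$(1,Ax)$ determine $\varphi$ on $Z(x)$, and hence $f_\omega(x)$. So each decision of the algorithm and of PROBE depends only on previously revealed digits. Conditional on the history, the unrevealed digits remain independent and uniform.

Let $N_k$ be the final number of points registered at level $k$. Then $N_1\le T+1$. If the output $x$ has value $0$, then $p^*\in Z(x)$, and Lemma 5.2 gives $N_{d+1}\ge1$.

Fix $k\le d$. Say that a point $q$ registered at level $k$ *reaches* $j$ if its call executes ℓ5 with index $j$. In that case, call the pair $(q,j)$ *fresh* if no earlier point $q'$ of this level with $\|(q-q')_{>k}\|\le4\Delta_k$ has reached $j$. Let $\Phi_k$ be the number of fresh pairs.

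CLAIM A: $\mathbf E[\Phi_k]\le2\,\mathbf E[N_k]$.

[Proof of Claim A] Let $(q,j)$ be fresh with $j<m$, and condition on the history just before ℓ5. None of the digits about to be revealed has been revealed before. The point reaches $j+1$ only if
$$|q_k-h_{k,j-1}(q_{>k})-w_{k,j}\,\xi_{k,j}(q_{>k})|\le2w_{k,j}.$$
This confines $\xi_{k,j}(q_{>k})$ to an interval of length $4$ fixed by the history.

That value is a convex combination of at most $d$ digits, one of which has weight at least $1/d$. Given the other digits, this one must lie in an interval of length at most $4d$. The probability is at most $(4d+1)/(8n-1)<1/2$.

So after each fresh pair the loop continues with conditional probability at most $1/2$. Conditional on the history at its registration, a point therefore contributes at most $1+\frac12+\frac14+\dots=2$ fresh pairs in expectation. Summing over the evaluations proves the claim.

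CLAIM B: $mN_{k+1}\le\Phi_k$.

[Proof of Claim B] A point $q$ registered at level $k+1$ was registered at level $k$ and reached every $j$. If $(q,j)$ is not fresh, pass to an earlier point that reached $j$ and is within $4\Delta_k$ in the coordinates after $k$. Repeat this step. After fewer than $Q$ steps we arrive at a fresh pair $(q^\circ,j)$ with
$$\|(q-q^\circ)_{>k}\|<4Q\Delta_k=\tau_{k+1}/2.$$
By ℓ1, distinct points registered at level $k+1$ are more than $\tau_{k+1}$ apart in these coordinates. Hence different pairs $(q,j)$ lead to different fresh pairs.

Claims A and B give $\mathbf E[N_{k+1}]\le(2/m)\,\mathbf E[N_k]$ for every $k\le d$. Thus $\Pr[N_{d+1}\ge1]\le(T+1)(2/m)^d$. ∎

We can now prove the main result. The algorithm receives exact function values and may perform unlimited computation between evaluations.

**Theorem 5.4** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\log L\ge Cn^3\log n$, and put*
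$$D=\{x\in\mathbf Z^V\mid x(V)=0,\ \|x\|\le L/2\}.$$
*Suppose that a randomized algorithm makes at most $T$ evaluations and finds a minimizer with probability at least $1/2$, for every $f$ such that $\mathrm{dom}\,f=D$,* (SSQM$_{\rm w}$) *holds, and $\arg\min f$ is an M-convex set. Then*
$$T\ge\left(\frac{c\log L}{n\log n}\right)^{n-1}.$$

*Proof.* Take $C=16C_0$ and $m=\lfloor\log L/(2C_0n\log n)\rfloor$. Then $m\ge8$, and $\tau_{d+1}\le L$ by (4). Let $E$ be the complete graph. We have $\|p^*\|\le w_{d,0}$. By Lemma 4.1 and (6), every $x$ with $f_\omega(x)=0$ satisfies
$$\|x\|\le\kappa(w_{d,0}+\tau_1)\le\Delta_d/2\le L/2.\tag{7}$$
By Theorem 4.4, the restriction of $f_\omega$ to $D$ therefore has all the stated properties, and its minimum is $0$.

Some choice of the algorithm's random bits succeeds with probability at least $1/2$ over $\omega$. Evaluations outside $D$ carry no information. Lemma 5.3 gives $T+1\ge\frac12(m/2)^d$, and hence $T\ge(m/8)^d$. Since $m\ge\log L/(4C_0n\log n)$, we can take $c=1/(32C_0)$. ∎

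The set $D$ is M-convex, has width at most $L$, and contains $0$. Theorems 3.2 and 5.4 thus match for fixed $n$.

**Corollary 5.5** *Fix $n\ge2$. Consider functions on M-convex domains of width at most $L$, with a feasible point given. Under either* (SSQM$_{\rm w}$) *or* (SSQM$^{\neq}_{\rm w}$)*, the worst-case number of evaluations needed for minimization is $\Theta((\log L)^{n-1})$ as $L\to\infty$. This holds for deterministic and for bounded-error randomized algorithms.*

**Remark 5.6** Theorem 5.4 remains true for integer-valued functions whose values have bit length polynomial in $n$ and $\log L$. By Claim A of Lemma 4.3, a point $p$ attaining $f_\omega(x)$, for $x\in D$, lies in $\theta+z+W$. Here $z$ is an integer vector of polynomial bit length, $\dim W=k$ and $p\in X_k$. So $p$ satisfies $k$ affine equations of the kind used in Lemma 5.1. By Lemma 4.1 and the Lipschitz bound, these equations are nonsingular on $W$. Hence $p$ and $\varphi(p)$ are rational of polynomial bit length, uniformly in $\omega$. If $N$ bounds the denominators of all these values, then $\lfloor N^2f_\omega\rfloor$ orders $D$ exactly as $f_\omega$ does, and it reveals no more information.

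## 6 Extension to Unimodal Functions on Grids

The same argument applies to unit steps in place of exchanges. Let $f$ be real-valued on the grid $\{x\in\mathbf Z^d\mid\|x\|\le L/2\}$, and consider the following condition.

**(UNI)** For all distinct $x,y$ with $f(y)\le f(x)$, some unit coordinate step from $x$ toward $y$ strictly decreases $f$.

Equivalently, the restriction of $f$ to each subbox has exactly one local minimum with respect to unit steps. Orienting the grid edges downhill then gives every subbox a unique sink.

**Theorem 6.1** *Let $d\ge1$ and $n=d+1$. A function satisfying* (UNI) *can be minimized with $O((\log L+2)^d)$ evaluations. If $\log L\ge Cn^3\log n$, every randomized algorithm with success probability at least $1/2$ needs at least $(c\log L/(n\log n))^d$ evaluations in the worst case, with $c,C$ as in Theorem 5.4.*

*Proof.* For the upper bound, run BISECT with unit steps at ℓ6 and ℓ7, and end the recursion at $U=\emptyset$. The proof of Lemma 3.1 applies with (UNI) in place of Lemma 2.1. The costs satisfy $T_0=0$ and $T_k\le(\log L+2)(T_{k-1}+3)$.

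For the lower bound, let $E$ be the star with center $n$, and identify $\Lambda$ with $\mathbf Z^d$ by dropping the last coordinate. The roots belonging to $E$ become the unit steps. The sets $Z(x)$ are parallelepipeds that tile $\mathbf R^d$, so $\min f_\omega=0$.

To check (UNI), apply Lemma 4.3 to the decomposition of $y-x$ into unit steps toward $y$. Only case (b) needs attention. There $p\in Z(x)\cap Z(y)$, and the coefficients $t_e$ are unique. Let $e$ correspond to a coordinate in which $x$ and $y$ differ. Then $t_e\in\{0,1\}$, and the step toward $y$ in this coordinate has image $-s_e$. In particular $E_0\ne E$, so $k<d$ by Claim A of that lemma. By Claim B, this step decreases $f_\omega$.

Thus (UNI) holds. By (7) the minimizer lies in the grid, and Lemma 5.3 gives the bound as in Theorem 5.4. ∎

**Remark 6.2** When $n$ grows, our upper and lower bounds differ by a factor $2^{O(n\log n)}$. The lower bound also requires a wide domain, and it says nothing about functions on $\{0,1\}^V$.
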